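# $L_p$-CONSISTENCY OF NEAREST NEIGHBOR ESTIMATORS OF A CYCLIC POISSON INTENSITY WITH ESTIMATED PERIOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** One realization of a cyclic Poisson process is observed on $[0,n]$. Mangku showed that a $k_n$-nearest neighbor estimator of the intensity $\lambda$ is $L_2$-consistent where $\lambda$ is continuous and positive, provided the error of the period estimator has a non-random bound of order $o(k_n/n^2)$. We show that a bound $\epsilon_n/n$ with $\epsilon_n\to0$ and $\log(1+n\epsilon_n)=o(k_n)$ gives $L_p$-consistency, for all finite $p$, at each Lebesgue point near which $\lambda^q$ is integrable for some $q>1$. Where $\lambda$ is also positive and not locally constant, no other bound guarantees consistency. We then construct a period estimator for which the nearest neighbor estimator, truncated at $n$, is $L_p$-consistent at every Lebesgue point of every locally integrable periodic intensity, assuming only $k_n\to\infty$ and $k_n/n\to0$. Where $\lambda$ is positive and twice differentiable, its mean squared error has the same leading terms as with a known period.

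*AMS 2020 subject classifications:* 62G05, 62G20, 60G55, 60F10.

*Key words and phrases:* cyclic Poisson process, nearest neighbor estimator, unknown period, Lebesgue point, $L_p$-convergence, Erdős–Rényi law.

## 1. INTRODUCTION

Consider a Poisson process $X$ on $\mathbf R$ whose intensity $\lambda\ge0$ is locally integrable and periodic, and write $\Lambda(B)=\int_B\lambda$. Neither $\lambda$ nor its period is known. We denote by $\tau$ the least positive period in the almost everywhere sense, and put $\tau=1$ if $\lambda$ is a.e. constant. The data are the points of $X$ in $[0,n]$, and the target is $\lambda(s)$ for a fixed $s$. Recall that $s$ is a *Lebesgue point* if

$$\omega(\rho)=\frac1{2\rho}\int_{-\rho}^{\rho}|\lambda(s+z)-\lambda(s)|\,dz\to0\qquad(\rho\downarrow0).\tag{1}$$

Almost every point, and every continuity point, has this property. Throughout, $k=k_n$ are positive integers with

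$$k_n\to\infty,\qquad k_n/n\to0.\tag{2}$$

Let $\langle y\rangle$ be the distance from $y$ to the nearest integer. When the line is folded with a trial period $t>0$, a data point $y$ lands at distance $t\langle(y-s)/t\rangle$ from $s$. Let $R_n(t)$ be the $k$-th smallest of these distances, with $R_n(t)=\infty$ if $X([0,n])<k$, and put

$$\hat\lambda_n(s;t)=\frac{tk}{2nR_n(t)}\in[0,\infty].\tag{3}$$

Mangku [14] studies $\hat\lambda_n(s;\hat\tau_n)$, where $\hat\tau_n$ estimates $\tau$. His main result is $L_2$-consistency at points where $\lambda$ is continuous and positive, under the hypothesis

$$|\hat\tau_n-\tau|\le C\delta_nk_n/n^2\quad\text{a.s.},\tag{4}$$

with non-random $C$ and $\delta_n\downarrow0$ (see (5) and (43) of [14]). This hypothesis is severe. The empty sample has positive probability under every $\lambda$, so no estimator satisfies (4) for two different periods.

We first find the exact bound that can replace (4). We then remove the hypothesis altogether, by means of the following period estimator.

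For $n\ge8$ let $\ell=\log n$, $m=n/\ell$ and $\gamma_n=\ell^6n^{-3/2}$. Define

$$D_1(\nu)=\frac1m\int_{[0,m]}e^{-2\pi\mathrm i\nu y}X(dy),\qquad D_2(\nu)=\frac1m\int_{(m,2m]}e^{-2\pi\mathrm i\nu y}X(dy),$$

$$F_n=\{\nu\in[1/\ell,\ell]:\ |D_1(\nu)|\ge1/\ell,\ \ |D_1(\nu)-D_2(\nu)|\le3\ell m^{-1/2}\}.\tag{5}$$

Let $\tilde\tau_n$ be the least $t\in[1/\ell,\ell]$ such that $\langle\nu t\rangle\le\ell^4m^{-3/2}$ for all $\nu\in F_n$. If $F_n$ is empty or there is no such $t$, let $\tilde\tau_n=1$. Finally put

$$\tau_n^*=\gamma_n\lceil\tilde\tau_n/\gamma_n\rceil,\qquad\lambda_n^*(s)=\min\{\hat\lambda_n(s;\tau_n^*),\,n\}.\tag{6}$$

These definitions use no information about $\lambda$ or $\tau$. The powers of $\ell$ are chosen to keep the proofs short and are not tuned for finite samples.

## 2. MAIN RESULTS

The first theorem determines how far an error in the period can move the estimator (3). For non-random $\epsilon_n\ge0$ let $T_n=\{t:n|t-\tau|\le\epsilon_n\}$, and consider the regime

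$$\epsilon_n\to\epsilon\in[0,\infty),\qquad\frac{\log(1+n\epsilon_n)}{k_n}\to c\in[0,\infty].\tag{7}$$

If $s$ is a Lebesgue point, the function $A(x)=\int_0^1\lambda(s+xv/\tau)\,dv$ is continuous and $A(0)=\lambda(s)$. Let $A_+$ and $A_-$ be its maximum and minimum on $[-\epsilon,\epsilon]$. Put $H(a)=a-1-\log a$. For $c<\infty$, let $a_-\le1\le a_+$ be the solutions of $H(a)=c$.

**Theorem 2.1.** *Let $s$ be a Lebesgue point of $\lambda$, and assume (2) and (7).*

*(i) If $c<\infty$, then, in probability,*

$$\max_{t\in T_n}\hat\lambda_n(s;t)\to\frac{A_+}{a_-},\qquad\min_{t\in T_n}\hat\lambda_n(s;t)\to\frac{A_-}{a_+}.\tag{8}$$

*(ii) If $c<\infty$ and, for some $q>1$, $\lambda^q$ is integrable on a neighborhood of $[s-\epsilon/\tau,s+\epsilon/\tau]$, then (8) holds in $L_p$ for every $1\le p<\infty$.*

*(iii) If $c=\infty$ and $A_+>0$, the maximum in (8) tends to infinity in probability.*

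**Corollary 2.2.** *Assume (2) and let $1\le p<\infty$. Let $s$ be a Lebesgue point near which $\lambda^q$ is integrable for some $q>1$.*

*(a) If*

$$\epsilon_n\to0\quad\text{and}\quad\log(1+n\epsilon_n)=o(k_n),\tag{9}$$

*then every sequence of positive statistics $\hat\tau_n$ with $n|\hat\tau_n-\tau|\le\epsilon_n$ a.s. satisfies*

$$\mathbf E|\hat\lambda_n(s;\hat\tau_n)-\lambda(s)|^p\to0.\tag{10}$$

*(b) If $\lambda(s)>0$ and $\lambda$ is not a.e. constant on any neighborhood of $s$, then (9) is also necessary for the conclusion of (a).*

*(c) If $\lambda$ is bounded and $k_n/\log n\to\infty$, then (10) holds whenever $\hat\tau_n$ takes values in $[1/n,n]$ and $n(\hat\tau_n-\tau)\to0$ in probability.*

In Theorem 2.1 and Corollary 2.2, $\tau$ may be any period of $\lambda$. Condition (4) says that $n\epsilon_n=o(k_n)$, whereas (9) allows $n\epsilon_n=e^{o(k_n)}$ as long as $\epsilon_n\to0$. Thus part (a) with $p=2$ contains the main results of [14]. For $k_n/\log n\to\infty$, the admissible error grows from $o(k_n/n^2)$ to $o(1/n)$.

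The next two theorems have no hypothesis on a period estimator.

**Theorem 2.3.** *Let $\lambda$ be any locally integrable periodic intensity, and assume (2). At every Lebesgue point $s$, and for every $1\le p<\infty$,*

$$\mathbf E|\lambda_n^*(s)-\lambda(s)|^p\to0.\tag{11}$$

*If $k_n/\log n\to\infty$, then also $\lambda^*_n(s)\to\lambda(s)$ a.s. If $\lambda^q$ is locally integrable for some $q>1$, then (11) remains true without the truncation in (6).*

**Theorem 2.4.** *Assume (2). Let $\lambda(s)>0$, and let $\lambda$ have a finite second derivative at $s$. Put*

$$b_n=\frac{\tau^2\lambda''(s)k_n^2}{24\lambda^2(s)n^2},\qquad\sigma_n=k_n^{-1/2}+\frac{k_n^2}{n^2}.$$

*There are random variables $Z_n$ with mean $0$ and variance $1$, converging in law to $N(0,1)$, such that for every $1\le p<\infty$*

$$\big\|\lambda_n^*(s)-\lambda(s)-b_n-\lambda(s)k_n^{-1/2}Z_n\big\|_p=o(\sigma_n).\tag{12}$$

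*In particular,*

$$MSE(\lambda_n^*(s))=\frac{\lambda^2(s)}{k_n}+b_n^2+o(\sigma_n^2),\tag{13}$$

*which is $\mathcal O(n^{-4/5})$ for $k_n\asymp n^{4/5}$. The same statements hold with $\tau$ in place of $\tau_n^*$ in the definition of $\lambda_n^*(s)$.*

Nearest neighbor density estimation goes back to [10]. The estimator (3) is due to Mangku, who treated weak and strong consistency in [12]; see also his thesis [13]. For kernel estimators with an estimated period, consistency at Lebesgue points is proved in [8], and bias and variance expansions are given in [9]. These results take the accuracy of the period estimator as a hypothesis. The leading terms in (13) are of the classical nearest neighbor form [11], and to our recollection they also appear in [13] under hypotheses of type (4). The contribution of Theorem 2.4 is that an explicit estimator attains them for every sequence (2). An analogous equivalence of known and unknown period in regression is due to Hall, Reimann and Rice [6].

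Estimators of the period of a Poisson process are studied in [16], [7] and [1]. For Gaussian white noise and Sobolev-smooth shapes, see [15] and its references. Thresholding the empirical Fourier transform, as in (5), is used in [3] for finite sums of sinusoids, and comparing phases on consecutive blocks is familiar from signal processing. Rounding a preliminary estimator is Le Cam's device, and spending a vanishing fraction of the data on a nuisance parameter follows Bickel [2]. Theorem 2.1 is a law of Erdős–Rényi type [5]. Constants like $a_\pm$ arise for extreme $k$-spacings [4], where the extremum is over locations rather than periods.

**Remark 2.5.** The failure in Theorem 2.1(iii) can occur without knowledge of $\tau$. Let $\hat\tau_n$ maximize $\hat\lambda_n(s;t)$ over $|t-\tau_n^*|\le2\gamma_n$. By Lemma A.3 below, with probability tending to one this range contains $[\tau-\gamma_n,\tau+\gamma_n]$ and $|\hat\tau_n-\tau|\le3n^{-3/2}\log^6n$. Nevertheless, if $k_n=o(\log n)$, then $\hat\lambda_n(s;\hat\tau_n)\to\infty$ in probability when $s$ is a Lebesgue point with $\lambda(s)>0$.

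**Remark 2.6.** One cannot take $q=1$ in Corollary 2.2(a). Let $\tau=1$, $s=0$, and on $[0,1)$ let

$$\lambda(y)=1+\sum_{i\ge1}\frac{\mathbf I\big(0<y-2^{-i}<\exp(-4^i)\big)}{(y-2^{-i})\log^2(y-2^{-i})}.$$

The $i$-th summand has integral $4^{-i}$, so $0$ is a Lebesgue point. Fix $n\ge2$ and $t=1+2^{-i}$. For small $r$, $\mathbf P(R_n(t)\le r)$ is at least a positive multiple of $|\log r|^{-k}$, so $\mathbf E\hat\lambda_n(0;t)=\infty$. If $\epsilon_n>0$, then $t\in T_n$ for large $i$.

In the proofs, $n$ is large, and $C,\kappa$ denote positive constants that do not depend on $n$ and may change from line to line. All arguments apply equally along subsequences.

## 3. PROOF OF THEOREM 2.1

Put $U_n(t)=1/\hat\lambda_n(s;t)$ and

$$W(t,u)=\Big\{y\in[0,n]:\Big\langle\frac{y-s}t\Big\rangle\le\frac{ku}{2n}\Big\}.$$

The definitions give

$$U_n(t)\le u\iff X(W(t,u))\ge k.\tag{14}$$

Since $\langle\cdot\rangle$ is 1-Lipschitz and $|y-s|\le2n$ on $[0,n]$,

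$$U_n(t')\le U_n(t)+\frac{4n^2}k\Big|\frac1t-\frac1{t'}\Big|\qquad(t,t'>0).\tag{15}$$

The interval $\{1/t:t\in T_n\}$ has length at most $C\epsilon_n/n$. Hence for $0<\eta\le1$ there is a non-random set $G_\eta\subset T_n$ with

$$\#G_\eta\le C(1+n\epsilon_n)/\eta,\tag{16}$$

such that each $t\in T_n$ has a $t'\in G_\eta$ for which the last term of (15) is at most $\eta$. Maxima and minima below are over $T_n$.

*Step 1: outer bounds.* Let $c<\infty$. By Lemma A.1(a) and a subsequence argument, for fixed $u>0$ and uniformly in $t\in T_n$,

$$uA_--o(1)\le k^{-1}\Lambda(W(t,u))\le uA_++o(1).$$

If $uA_+<a_-$, choose $\eta$ and $a$ with $(u+\eta)A_+<a<a_-$. Then $H(a)>c$, so (14), (16) and Lemma A.2(a) give

$$\mathbf P(\min U_n\le u)\le\sum_{t\in G_\eta}\mathbf P\big(X(W(t,u+\eta))\ge k\big)\le e^{k(c+o(1))}e^{-kH(a)}\to0.$$

If $uA_->a_+$, choose $\eta$ and $a$ with $(u-\eta)A_->a>a_+$. In the same way,

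$$\mathbf P(\max U_n>u)\le\sum_{t\in G_\eta}\mathbf P\big(X(W(t,u-\eta))<k\big)\le e^{k(c+o(1))}e^{-kH(a)}\to0.$$

*Step 2: inner bounds.* Set $a_-=0$ and $a_+=\infty$ when $c=\infty$. We claim that, for $u>0$,

$$uA_+>a_-\ \Longrightarrow\ \mathbf P(\min U_n\le u)\to1,\tag{17}$$

$$uA_-<a_+\ \Longrightarrow\ \mathbf P(\max U_n>u)\to1.\tag{18}$$

Choose $x\in[-\epsilon,\epsilon]$ with $A(x)=A_+$ for (17), and with $A(x)=A_-$ for (18). If $uA(x)>1$ in (17), or $uA(x)<1$ in (18), take non-random $t_n\in T_n$ with $n(t_n-\tau)\to x$. The claim then follows from Lemma A.1(a) and Chebyshev's inequality. This settles the case $c=0$.

In the remaining cases $c>0$, $uA(x)>0$ and $H(uA(x))<c$. For (17) let $h=1$. For (18) take $h<1$ so close to $1$ that $hH(uA(x)/h)<c$. Choose $\eta\in(0,1)$ so small that

$$b=u\int_\eta^1\lambda(s+xv/\tau)\,dv$$

satisfies $b>0$ and $hH(b/h)<c$. For (18) we also require $uA(x)-b<1-h$. Fix $c'$ with $hH(b/h)<c'<c$, and put

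$$M=\lceil e^{c'k}\rceil,\qquad d=\frac{8\tau^2uk}{\eta n^2}.$$

By (7), $Md=o(\epsilon_n/n)$. Therefore $T_n$ contains an arithmetic progression $t_1,\dots,t_M$ with step $d$ and $\max_i|n(t_i-\tau)-x|\to0$.

The sets $W(t_i,u)\cap[\eta n,n]$ are pairwise disjoint. Indeed, for $i\ne j$ and $y\in[\eta n,n]$,

$$\frac{2uk}n=\frac{\eta n}2\cdot\frac d{2\tau^2}\le\Big|\frac{y-s}{t_i}-\frac{y-s}{t_j}\Big|\le CnMd<\frac12,$$

whereas for $y$ in both sets this difference would be within $uk/n$ of an integer.

The counts $Y_i=X(W(t_i,u)\cap[\eta n,n])$ are thus independent. By Lemma A.1(a), their means are $k(b+o(1))$ uniformly in $i$. Lemma A.2(b) gives

$$\mathbf P(Y_i\ne\lfloor hk\rfloor\text{ for all }i)\le\exp\big\{-Me^{-k(hH(b/h)+o(1))}\big\}\to0.$$

For $h=1$ this proves (17).

For (18), let $i^*$ be the first index with $Y_i=\lfloor hk\rfloor$. It depends only on the points in $[\eta n,n]$. Given these points, $X(W(t_{i^*},u)\cap[0,\eta n))$ is Poisson with mean $k(uA(x)-b+o(1))$, uniformly in the value of $i^*$. It is therefore smaller than $(1-h)k$ with probability tending to one. On that event $X(W(t_{i^*},u))<k$, which proves (18).

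Taking reciprocals in Steps 1 and 2 gives (i), and (17) gives (iii).

*Step 3: moments.* Under the assumptions of (ii), put $\alpha=1-1/q$. For $0<u\le1/2$, use the set $G_u$ together with Lemmas A.1(c) and A.2(a). Since $1+n\epsilon_n\le e^{(c+1)k}$,

$$\mathbf P(\min U_n\le u)\le\sum_{t\in G_u}\mathbf P\big(X(W(t,2u))\ge k\big)\le u^{-1}(Cu^\alpha)^k,\tag{19}$$

with $C$ independent of $u$. So there is a constant $y_0>1$ such that

$$\mathbf P\big(\max\hat\lambda_n(s;t)\ge y\big)\le y^{1-\alpha k/2}\qquad(y\ge y_0).$$

As $k\to\infty$, each moment of the maximum, and hence of the minimum, is bounded for large $n$. Uniform integrability and (i) yield (ii). ∎

## 4. PROOF OF COROLLARY 2.2

(a) Apply Theorem 2.1(ii) with $\epsilon=c=0$. Both limits in (8) equal $\lambda(s)$, and $\hat\lambda_n(s;\hat\tau_n)$ lies between the minimum and the maximum.

(b) If (9) fails, it also fails for $\min(\epsilon_n,1)$, so we may assume $\epsilon_n\le1$. Along a subsequence, (7) holds with $(\epsilon,c)\neq(0,0)$.

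If $c>0$, the maximum in (8) has a limit larger than $\lambda(s)$, possibly infinite, because $A_+\ge\lambda(s)>0$ and $a_-<1$.

If $c=0<\epsilon$, then $A$ is not constant on $[-\epsilon,\epsilon]$. Otherwise, differentiating $xA(x)=\tau\int_s^{s+x/\tau}\lambda$ would show that $\lambda$ is a.e. constant near $s$. So one of the limits $A_\pm$ differs from $\lambda(s)$.

In either case, the least maximizer or the least minimizer of $\hat\lambda_n(s;\cdot)$ on $T_n$, which exist by (15), is a statistic violating (10).

(c) Choose $\epsilon_n\to0$ with $\mathbf P(\hat\tau_n\in T_n)\to1$. Then (9) holds, and Theorem 2.1(i) gives convergence in probability. For $0<t\le n$, the window is covered by at most $2n/t$ intervals of length $t$, so the Lebesgue measure of $W(t,u)$ satisfies

$$|W(t,u)|\le2ku.\tag{20}$$

Hence $\Lambda(W(t,u))\le Cku$. If $T_n$ is replaced by $[1/n,n]$, the set $G_u$ needs at most $Cn^3/u\le e^k/u$ points. Thus (19) holds with $\alpha=1$ for the minimum over $[1/n,n]$, and uniform integrability follows as before. ∎

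## 5. PROOF OF THEOREM 2.3

The non-random set $S_n=\gamma_n\mathbf Z\cap(\tau-\gamma_n,\tau+\gamma_n)$ has one or two elements. By Lemma A.3,

$$\mathbf P(\tau_n^*\notin S_n)=\mathcal O(n^{-\beta})\quad\text{for every }\beta>0.\tag{21}$$

Put $V_n(t)=\min\{\hat\lambda_n(s;t),n\}$, and let $t_n$ be any non-random sequence with $|t_n-\tau|\le\gamma_n$. Since $n\gamma_n\to0$, Lemma A.1(a) gives $k^{-1}\Lambda(W(t_n,u))\to u\lambda(s)$. By (14) and Lemma A.2(a), each $\delta>0$ therefore has a $\kappa>0$ with

$$\mathbf P\big(|\hat\lambda_n(s;t_n)-\lambda(s)|>\delta\big)\le2e^{-\kappa k}.\tag{22}$$

For $1\le y\le n$ we have $n\gamma_n\le n^{-1/3}\le y^{-1/3}$. Lemma A.1(b) then gives $\Lambda(W(t_n,1/y))\le Cky^{-1/3}$, and so

$$\mathbf P(V_n(t_n)\ge y)\le(Cy^{-1/3})^k.\tag{23}$$

For $y>n$ this probability is zero. Hence each moment of $V_n(t_n)$ is bounded, and (22) implies $V_n(t_n)\to\lambda(s)$ in $L_p$. Consequently

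$$\mathbf E|\lambda_n^*(s)-\lambda(s)|^p\le\sum_{t\in S_n}\mathbf E|V_n(t)-\lambda(s)|^p+(n+\lambda(s))^p\,\mathbf P(\tau_n^*\notin S_n)\to0.$$

If $k/\log n\to\infty$, the bounds (21) and (22) are summable, and the Borel–Cantelli lemma gives almost sure convergence.

Finally, let $\lambda^q$ be locally integrable and $\alpha=1-1/q$. By Lemma A.1(c), we may replace (23) by $\mathbf P(\hat\lambda_n(s;t_n)\ge y)\le(Cy^{-\alpha})^k$, valid for all $y\ge1$. This handles the event $\tau_n^*\in S_n$ without truncation.

For the complement, note that $\tau_n^*$ has at most $n^2$ possible values $t$, all in $(0,n]$. For each of them, (20) and Hölder's inequality on $[0,n]$ give $\Lambda(W(t,u))\le Cnku^\alpha$. Thus

$$\mathbf P(\hat\lambda_n(s;\tau_n^*)\ge y)\le n^2(Cny^{-\alpha})^k\le y^{-\alpha(k-1)/2}\qquad(y\ge n^{4/\alpha}).$$

It follows that $\|\hat\lambda_n(s;\tau_n^*)\|_{2p}=\mathcal O(n^{4/\alpha})$. By (21) and the Cauchy–Schwarz inequality, the event $\tau_n^*\notin S_n$ contributes $o(1)$. ∎

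## 6. PROOF OF THEOREM 2.4

We may assume $p\ge2$. Write $\lambda_0=\lambda(s)$ and $u_0=1/\lambda_0$. First let $t=t_n$ be non-random with $|t-\tau|\le\gamma_n$, and put $U=U_n(t)$,

$$\mu(u)=\Lambda(W(t,u)),\qquad Q(u)=\frac{X(W(t,u))-\mu(u)}k.$$

Apart from at most two end pieces, $W(t,u)$ consists of $n/t+\mathcal O(1)$ intervals with centers $s+jt$ and radius $r=tku/(2n)$. By periodicity and Taylor's formula at $s$, the average of $\lambda$ over each of them is

$$\frac1{2r}\int_{-r}^r\lambda\big(s+j(t-\tau)+z\big)\,dz=\lambda_0+\frac{\lambda''(s)r^2}6+o(r^2)+\mathcal O(n\gamma_n),$$

uniformly in $j$. We have $\sigma_n\ge n^{-2/5}$ for every $k$, so $n\gamma_n+1/k=o(\sigma_n)$. Therefore, uniformly in $u\in[u_0/2,2u_0]$,

$$\mu(u)/k=u\{\lambda_0+(\lambda_0u)^2b_n+o(\sigma_n)\}.\tag{24}$$

Fix $0<\delta<u_0/2$ and let $E=\{|U-u_0|\le\delta\}$. Since $t$ is non-random, the folded distances are a.s. distinct. On $E$ we thus have $X(W(t,U))=k$, that is, $1=\mu(U)/k+Q(U)$. Also $V_n(t)=1/U$ there. Put

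$$\xi=V_n(t)-\lambda_0-b_n-\lambda_0Q(u_0).$$

Dividing by $U$ and using (24), we find that on $E$

$$\xi=\{(\lambda_0U)^2-1\}b_n+\frac{Q(U)-Q(u_0)}U+\Big(\frac1U-\lambda_0\Big)Q(u_0)+o(\sigma_n),$$

where the last term has a non-random bound.

The sets $W(t,u)$ increase with $u$, so $Q$ is a right-continuous martingale. Doob's inequality, (24) and Lemma A.2(c) give

$$\|Q(u_0)\|_p\le Ck^{-1/2},\qquad\Big\|\sup_{|u-u_0|\le\delta}|Q(u)-Q(u_0)|\Big\|_p\le C\delta^{1/2}k^{-1/2}$$

for large $n$, with $C$ independent of $\delta$. Hence $\|\xi\mathbf I(E)\|_p\le(C\delta^{1/2}+o(1))\sigma_n$.

By (23), $\xi$ is bounded in $L_{2p}$, and by (22), $\mathbf P(E^c)\le2e^{-\kappa k}$. So $\|\xi\mathbf I(E^c)\|_p=o(k^{-1/2})$. As $\delta$ is arbitrary, $\|\xi\|_p=o(\sigma_n)$.

Next we discard the part of the window used by $\tau_n^*$. Let

$$W'=W(t,u_0)\cap(2m,n],\qquad Z_n(t)=\frac{X(W')-\Lambda(W')}{\Lambda(W')^{1/2}}.$$

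Since $m/n\to0$, Lemma A.1(a) shows that $\Lambda(W(t,u_0)\setminus W')=o(k)$ and $\Lambda(W')/k\to1$. By Lemma A.2(c), $\|Q(u_0)-k^{-1/2}Z_n(t)\|_p=o(k^{-1/2})$. We conclude that

$$\big\|V_n(t)-\lambda_0-b_n-\lambda_0k^{-1/2}Z_n(t)\big\|_p=o(\sigma_n).\tag{25}$$

Taking $t=\tau$ gives (12) for a known period.

Now let $\tau_n^\circ=\tau_n^*$ if $\tau_n^*\in S_n$, and $\tau_n^\circ=\min S_n$ otherwise. Put $Z_n=Z_n(\tau_n^\circ)$. The variable $\tau_n^\circ$ depends only on the points in $[0,2m]$, so it is independent of $(Z_n(t))_{t\in S_n}$. Given $\tau_n^\circ$, the variable $Z_n$ is therefore a standardized Poisson variable with parameter $k(1+o(1))$. Hence it has mean $0$ and variance $1$, and is asymptotically normal.

The left side of (12) is at most the sum of the norms (25) over $t\in S_n$, plus $n\,\mathbf P(\tau_n^*\notin S_n)^{1/p}$. By (21) this is $o(\sigma_n)$. Finally, (13) follows from (12) with $p=2$, because $\mathbf E(b_n+\lambda_0k^{-1/2}Z_n)^2=b_n^2+\lambda_0^2/k=\mathcal O(\sigma_n^2)$. ∎

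## APPENDIX

The first lemma controls the expected number of points in the sets $W(t,u)$.

**Lemma A.1.** *Let $s$ be a Lebesgue point, and assume (2).*

*(a) If $n(t_n-\tau)\to x\in\mathbf R$, $u>0$ and $0\le v_1<v_2\le1$, then*

$$k^{-1}\Lambda\big(W(t_n,u)\cap[v_1n,v_2n]\big)\to u\int_{v_1}^{v_2}\lambda(s+xv/\tau)\,dv.$$

*(b) Let $\epsilon_n\to\epsilon<\infty$. For large $n$, all $t\in T_n$ and all $0<u\le1$, we have $\Lambda(W(t,u))\le C(ku+n|t-\tau|)$.*

*(c) If in addition $\lambda^q$ is integrable on a neighborhood of $[s-\epsilon/\tau,s+\epsilon/\tau]$, where $q>1$, then $\Lambda(W(t,u))\le Cku^{1-1/q}$ in the same range.*

**Proof.** Let $\Delta=t-\tau$ and $r=tku/(2n)$. The set $W(t,u)$ is the part in $[0,n]$ of the disjoint intervals $s+jt+[-r,r]$. Only indices with $|j|\le N=\lceil(n+|s|)/t\rceil+1$ matter. For a set $J$ of such indices, periodicity shows that the corresponding intervals have total mass

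$$\int\lambda(s+z)K(z)\,dz,\qquad K(z)=\#\{j\in J:|z-j\Delta|\le r\}.\tag{26}$$

Here $\int K=2r\,\#J$, and $K$ vanishes outside $[-\rho,\rho]$, where $\rho=r+N|\Delta|$. Moreover $K\le\min\{2N+1,\,1+2r/|\Delta|\}$. Therefore

$$\rho\sup K\le r(2N+1)+N(|\Delta|+2r)\le C(ku+n|\Delta|).\tag{27}$$

For (b), take all $|j|\le N$. The integral in (26) is at most $2\rho(\lambda(s)+\omega(\rho))\sup K$, and $\omega$ is bounded on bounded sets. Now apply (27).

For (c), if $2r\ge|\Delta|$ then $n|\Delta|\le Cku$, and (b) suffices. Otherwise $K$ is the indicator of a subset of $[-\rho,\rho]$ of measure at most $Cku$. Since $\rho\le\epsilon/\tau+o(1)$, Hölder's inequality bounds (26) by $C(ku)^{1-1/q}$.

For (a), take $J=\{j:s+jt_n\in[v_1n,v_2n]\}$. The mass in question differs from (26) by $\mathcal O(1)$, and $k^{-1}\int K\to u(v_2-v_1)$.

If $x=0$, then $\rho\to0$. Replacing $\lambda(s+z)$ by $\lambda(s)$ changes (26) by at most $2\rho\,\omega(\rho)\sup K$, which is $o(k)$ by (1) and (27).

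If $x\ne0$, the points $j\Delta$, $j\in J$, form an arithmetic progression whose ends tend to $v_1x/\tau$ and $v_2x/\tau$. Also $r\to0$ and $2r/(k|\Delta|)\to u\tau/|x|$. Hence $K/k$ tends to $u\tau/|x|$ strictly between these two limits, and to $0$ outside the closed interval they span. The functions $K/k$ are uniformly bounded and vanish outside a common bounded set, so dominated convergence finishes the proof. ∎

The second lemma collects standard facts about Poisson counts.

**Lemma A.2.** *Let $Y$ be Poisson with mean $ak$.*

*(a) Always $\mathbf P(Y\ge k)\le(ea)^k$. If $a\le1$, then $\mathbf P(Y\ge k)\le e^{-kH(a)}$. If $a\ge1$, then $\mathbf P(Y\le k)\le e^{-kH(a)}$.*

*(b) If $k\to\infty$, $a\to b\in(0,\infty)$ and $h>0$, then $k^{-1}\log\mathbf P(Y=\lfloor hk\rfloor)\to-hH(b/h)$.*

*(c) For a bounded Borel set $B$, a real Borel function $f$ with $|f|\le1$, and $y>0$,*

$$\mathbf P\Big(\Big|\int_Bf\,dX-\int_Bf\,d\Lambda\Big|\ge y\Big)\le2\exp\Big\{-\frac{y^2}{2\Lambda(B)+2y/3}\Big\}.$$

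*In particular, $\|X(B)-\Lambda(B)\|_p\le C_p(1+\Lambda(B))^{1/2}$.*

**Proof.** The first bound in (a) follows from $\mathbf P(Y\ge k)\le\mathbf E\binom Yk=(ak)^k/k!$. The other two are Chernoff's bounds. Part (b) follows from Stirling's formula. Part (c) is Bernstein's inequality, obtained from $\log\mathbf E\exp(w\int_Bf\,dX)=\int_B(e^{wf}-1)\,d\Lambda$. Integrating the tail gives the moment bound. ∎

The last lemma gives the accuracy of the period estimator.

**Lemma A.3.** *For every locally integrable periodic intensity and every $\beta>0$,*

$$\mathbf P(|\tau_n^*-\tau|\ge\gamma_n)=\mathcal O(n^{-\beta}).$$

**Proof.** Let $\Omega_n$ be the event that

$$\sup_{0\le\nu\le\ell}|D_l(\nu)-\mathbf ED_l(\nu)|\le\ell m^{-1/2},\qquad l=1,2.$$

Apply Lemma A.2(c), with $y=\ell m^{1/2}/4$, to the real and imaginary parts of $mD_l(\nu)$ at each $\nu\in m^{-2}\mathbf Z\cap[0,\ell]$. Each application fails with probability at most $2e^{-\kappa\ell^2}$. Outside an event of probability $2e^{-\kappa m}$ we also have $X([0,2m])\le Cm$, and then $D_l-\mathbf ED_l$ has Lipschitz constant at most $Cm$. Hence $\mathbf P(\Omega_n^c)=\mathcal O(n^{-\beta})$ for every $\beta$. By (6), it suffices to show that $\tau-\gamma_n<\tilde\tau_n\le\tau$ on $\Omega_n$ for large $n$.

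If $\lambda$ is a.e. constant, then $|\mathbf ED_1(\nu)|\le C\ell/m$ for $\nu\ge1/\ell$. So on $\Omega_n$ the set $F_n$ is empty and $\tilde\tau_n=1=\tau$.

Otherwise, put $N=\lfloor m/\tau\rfloor$, $\zeta=e^{-2\pi\mathrm i\nu\tau}$, and

$$\phi(\nu)=\int_0^\tau e^{-2\pi\mathrm i\nu y}\lambda(y)\,dy,\qquad g(\nu)=\frac{\phi(\nu)}m\sum_{j=0}^{N-1}\zeta^j.$$

Comparing the two blocks with $[0,N\tau]$ and $(N\tau,2N\tau]$ shows that, uniformly in $\nu$,

$$\mathbf ED_1(\nu)=g(\nu)+\mathcal O(1/m),\qquad\mathbf ED_2(\nu)=\zeta^Ng(\nu)+\mathcal O(1/m).\tag{28}$$

Work on $\Omega_n$, and let $\nu\in F_n$. By (5) and (28),

$$|g(\nu)|\ge\frac1{2\ell},\qquad|g(\nu)|\,|1-\zeta^N|\le6\ell m^{-1/2}.$$

Thus $|1-\zeta^N|\le12\ell^2m^{-1/2}$. Since $(1-\zeta)g(\nu)=\phi(\nu)(1-\zeta^N)/m$ and $\phi$ is bounded,

$$4\langle\nu\tau\rangle\le|1-\zeta|\le C\ell^3m^{-3/2}.$$

So $t=\tau$ meets the requirement in the definition of $\tilde\tau_n$.

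Because $\tau$ is the least period, uniqueness of Fourier coefficients shows that the integers $j\ge1$ with $\phi(j/\tau)\neq0$ have greatest common divisor $1$. Fix finitely many of them, $j_1,\dots,j_r$, and integers $w_i$ with $\sum w_ij_i=1$. At $\nu=j_i/\tau$ we have $\zeta=1$ and $g(\nu)\to\phi(\nu)/\tau\ne0$. By (28), every $j_i/\tau$ belongs to $F_n$ for large $n$.

It follows that $F_n$ is nonempty, that $1/\ell\le\tilde\tau_n\le\tau$, and that

$$\langle\tilde\tau_n/\tau\rangle\le\sum_i|w_i|\,\langle j_i\tilde\tau_n/\tau\rangle\le C\ell^4m^{-3/2}.$$

The right side is smaller than $1/(\ell\tau)$, so the integer nearest to $\tilde\tau_n/\tau$ must be $1$. Hence

$$0\le\tau-\tilde\tau_n\le C\ell^{11/2}n^{-3/2}<\gamma_n.\qquad∎$$

## References

[1] Belitser, E., Serra, P., and van Zanten, H. (2013). Estimating the period of a cyclic non-homogeneous Poisson process. *Scand. J. Statist.* **40**, 204–218.

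[2] Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647–671.

[3] Chen, N., Lee, D. K. K., and Negahban, S. N. (2019). Super-resolution estimation of cyclic arrival rates. *Ann. Statist.* **47**, 1754–1775.

[4] Deheuvels, P., and Devroye, L. (1984). Strong laws for the maximal $k$-spacing when $k\le c\log n$. *Z. Wahrsch. Verw. Gebiete* **66**, 315–334.

[5] Erdős, P., and Rényi, A. (1970). On a new law of large numbers. *J. Analyse Math.* **23**, 103–111.

[6] Hall, P., Reimann, J., and Rice, J. (2000). Nonparametric estimation of a periodic function. *Biometrika* **87**, 545–557.

[7] Helmers, R., and Mangku, I W. (2003). On estimating the period of a cyclic Poisson process. *IMS Lecture Notes Monogr. Ser.* **42**, 345–356.

[8] Helmers, R., Mangku, I W., and Zitikis, R. (2003). Consistent estimation of the intensity function of a cyclic Poisson process. *J. Multivariate Anal.* **84**, 19–39.

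[9] Helmers, R., Mangku, I W., and Zitikis, R. (2005). Statistical properties of a kernel-type estimator of the intensity function of a cyclic Poisson process. *J. Multivariate Anal.* **92**, 1–23.

[10] Loftsgaarden, D. O., and Quesenberry, C. P. (1965). A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.* **36**, 1049–1051.

[11] Mack, Y. P., and Rosenblatt, M. (1979). Multivariate $k$-nearest neighbor density estimates. *J. Multivariate Anal.* **9**, 1–15.

[12] Mangku, I W. (1999). Nearest neighbor estimation of the intensity function of a cyclic Poisson process. Report PNA-R9914, CWI, Amsterdam.

[13] Mangku, I W. (2001). *Estimating the Intensity of a Cyclic Poisson Process.* Ph.D. thesis, University of Amsterdam.

[14] Mangku, I W. $L_2$-convergence of a nearest neighbor estimator of the intensity function of a cyclic Poisson process. Department of Mathematics, Bogor Agricultural University.

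[15] Serra, P. (2026). A semi-parametric Bernstein–von Mises theorem at rate $n^{-3/2}$ for frequency estimation. arXiv:2611.00821.

[16] Vere-Jones, D. (1982). On the estimation of frequency in point-process data. *J. Appl. Probab.* **19A**, 383–394.
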